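# A Fourth-Root Law for Parallel Timing Anomalies in Continuous-Time Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Replacing a component of a concurrent stochastic system by a faster one can slow the system down. Pedersen, Bacci and Larsen exhibited such parallel timing anomalies for three standard ways of composing rates. We ask how large the slowdown can be, and how far a better composition function can reduce it. We consider exponential residence times whose rates differ by a factor of at most $R$, and schedulers that remember actions and states. The worst-case slowdown factor is exactly $\sqrt R$ for minimum composition, and exactly $R$ for maximum and product composition. Every idempotent rate composition function has a worst case of at least $R^{1/4}$, and we construct one whose worst case is exactly $R^{1/4}$. Among idempotent functions, the optimal exponent becomes $1/3$ if both components are replaced, and $1/2$ if associativity is required.

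## 1 Introduction

Real-time systems are usually improved one component at a time. This relies on local improvements being at least harmless to the whole system. When that cannot be guaranteed, a designer needs to know how much harm they can do.

Pedersen, Bacci and Larsen [8] study this issue for semi-Markov decision processes. They call $U$ *faster than* $V$ if $U$ can complete each sequence of actions within each deadline with at least the probability that $V$ can. Their parallel composition has a parameter, a function that combines the residence times of the components. For minimum, maximum and product composition of rates, they give a *parallel timing anomaly*: $U$ is faster than $V$, but in some context $W$ the system $U\|W$ is not faster than $V\|W$. They then exclude anomalies by imposing conditions on the components. The condition that they prove decidable rules out non-determinism.

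In this paper we determine what can be guaranteed without such conditions. We assume only that the residence times are exponential, with rates within a factor $R$ of each other. We measure an anomaly by the least $c$ such that running the new system $c$ times faster makes it faster than the old one. The worst case over all components and contexts is the *anomaly factor* of the composition function.

We also optimise over the composition function. A constant function has no anomalies because it ignores timing, so some normalisation is needed. We use *idempotence*: two components with the same rate proceed together at that rate. Our results are as follows, where $k=\lceil\log_2(12R)\rceil$.

| Rate composition function | One component replaced | Both components replaced |
|---|---|---|
| maximum or product | exactly $R$ | exactly $R$ |
| minimum | exactly $\sqrt R$ | exactly $\sqrt R$ |
| best associative and idempotent | between $\sqrt{R/(4k)}$ and $\sqrt R$ | between $\sqrt{R/(4k)}$ and $\sqrt R$ |
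| best idempotent | exactly $R^{1/4}$ | between $(R/(72k))^{1/3}$ and $2R^{1/3}$ |

The lower bounds use one action and at most three states per component. The upper bounds allow non-determinism, probabilistic branching and countably many states, provided that schedulers remember actions and states. With two actions and memoryless schedulers, no finite bound exists (Example 4.3).

The upper bounds share one idea. We find non-exponential residence times for the composite system that preserve the faster-than relation exactly, and we enclose them between two exponential distributions. The comparison is made state by state, so the resulting factor does not depend on the length of an execution.

**Related Work.** The faster-than relation was introduced for generative processes in [9], which studies its decidability. The closest work to ours is [8], which also appears in the thesis [7]. Its anomalies are numerical instances, and our Lemma 5.1 uses the same three-state processes with variable rates. We know of no earlier bounds on the worst-case size of these anomalies.

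Bounding an anomaly by a ratio goes back to Graham's work on list scheduling [4], and compensating with extra speed is the idea of resource augmentation [6]. The choice of a rate for synchronised actions is discussed by Hillston [5], and the associativity of stochastic parallel composition by De Nicola et al. [2].

Stochastic comparisons between sums of exponential variables have been studied extensively, see Bon and Păltănea [1] and Yu [10]. The two necessary conditions used in Lemma 5.1 are familiar from that literature. Geometric sums and random changes of time (subordination) are classical tools [3].

## 2 Notation and Preliminaries

All measures are finite measures on $\mathbb R_{\ge0}$. We write $\delta_0$ for the Dirac measure at $0$, $*$ for convolution, and $\mathsf E(m)$ for the exponential distribution with **mean** $m$. A measure $\mu$ is determined by its Laplace transform $\widehat\mu(\theta)=\int e^{-\theta t}\mu(\mathrm dt)$, $\theta\ge 0$. The transform of $\mathsf E(m)$ is $1/(1+\theta m)$.

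We write $\mu\trianglelefteq\nu$ if $\mu([0,t])\ge\nu([0,t])$ for all $t$. This order is preserved by convolution and by sums with non-negative coefficients. Integrating over level sets shows that
$$\mu\trianglelefteq\nu\quad\Longrightarrow\quad\int g\,\mathrm d\mu\ge\int g\,\mathrm d\nu \tag{1}$$
for every continuous non-increasing $g\ge0$.

A random variable $N$ is *geometric with parameter $p$* if $\mathbb P(N=j)=p(1-p)^{j-1}$ for $j\ge1$. Summing the geometric series gives
$$\mathbb E\big[(1+\theta d)^{-N}\big]=(1+\theta d/p)^{-1}. \tag{2}$$
Thus a sum of $N$ independent $\mathsf E(d)$ variables, independent of $N$, has distribution $\mathsf E(d/p)$.

Throughout the paper, $R>1$ is fixed and $k=\lceil\log_2(12R)\rceil$.

## 3 Processes and the Faster-Than Relation

We recall the model of [8], over a non-empty countable set $L$ of actions.

**Definition 3.1.** A *semi-Markov decision process (SMDP)* $M=(S,s_0,\tau,\rho)$ consists of

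- a countable set $S$ of states and a start state $s_0$,
- a subprobability distribution $\tau(s,a)$ on $S$ for each $s\in S$ and $a\in L$, and
- a residence-time distribution $\rho(s)$ for each $s\in S$.

It is an *$R$-process* if $\rho(s)=\mathsf E(m_s)$ with $m_s\in[1,R]$ for every state $s$.

After a change of time unit, exponential rates within a factor $R$ of each other always have this form.

A *scheduler* chooses a distribution on actions as a function of the actions and states seen so far. By [8, Definition 4.3], $U$ is *faster than* $V$, written $U\preceq V$, if the following holds. For every scheduler for $V$, word $\omega$ and deadline $t$, some scheduler for $U$ performs $\omega$ within time $t$ with at least the same probability. We keep this order of quantifiers, so the scheduler for $U$ may depend on $\omega$.

For $\omega=a_1\dots a_n$, define the measure
$$\lambda_M^\omega=\sum_{s_1,\dots,s_n}\ \prod_{i=1}^n\tau(s_{i-1},a_i)(s_i)\cdot\rho(s_0)*\dots*\rho(s_{n-1}). \tag{3}$$
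The probability of performing $\omega$ within time $t$ is obtained from $\lambda^\omega_M([0,t])$ by multiplying each summand by a scheduling probability. All these multipliers equal $1$ for the scheduler that plays $\omega$. Hence $U\preceq V$ if and only if $\lambda^\omega_U\trianglelefteq\lambda^\omega_V$ for all $\omega$. We relax this relation as follows.

**Definition 3.2.** For $c\ge1$, we write $U\preceq_cV$ if $\lambda_U^\omega([0,ct])\ge\lambda_V^\omega([0,t])$ for all $\omega$ and $t$.

Equivalently, $U$ becomes faster than $V$ when its residence times are divided by $c$. By (1),
$$U\preceq_cV\quad\Longrightarrow\quad\widehat{\lambda^\omega_U}(\theta/c)\ge\widehat{\lambda^\omega_V}(\theta)\quad\text{for all }\omega\text{ and }\theta\ge0. \tag{4}$$

## 4 Measuring Parallel Timing Anomalies

We use the synchronous composition of [8]. For the proofs, it is convenient to allow an arbitrary rule for the residence times.

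**Definition 4.1.** Let $K$ assign a probability distribution $K(m,w)$ to each $(m,w)\in[1,R]^2$. For $R$-processes $U$ and $W$, the SMDP $U\|_KW$ has states $S_U\times S_W$, starts in the pair of start states, and has
$$\tau((s,r),a)(s',r')=\tau_U(s,a)(s')\,\tau_W(r,a)(r'),\qquad\rho(s,r)=K(m_s,m_r).$$
A *rate composition function* is a commutative function $f:[1,R]^2\to(0,\infty)$. We write $U\|_fW$ for the composition with $K(m,w)=\mathsf E(f(m,w))$.

We call $f$ *idempotent* if $f(m,m)=m$ for all $m$. We call it *associative* if it is an associative operation on $[1,R]$.

Note that $f$ is expressed in means. The minimum, maximum and product of the *rates* are therefore given by
$$f_{\min}(m,w)=\max\{m,w\},\qquad f_{\max}(m,w)=\min\{m,w\},\qquad f_{\rm prod}(m,w)=mw.$$

**Definition 4.2.** The *anomaly factor* $\alpha_1(f)$ is the infimum of all $c\ge1$ such that, for all $R$-processes,
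$$U\preceq V\quad\Longrightarrow\quad U\|_fW\preceq_cV\|_fW.$$
The *two-sided anomaly factor* $\alpha_2(f)$ is defined in the same way from the implication
$$U\preceq V\text{ and }W\preceq W'\quad\Longrightarrow\quad U\|_fW\preceq_cV\|_fW'.$$

The second implication, with $c=1$, is the one addressed by [8, Theorem 5.7]. Clearly $\alpha_1(f)\le\alpha_2(f)$. The factors may be infinite. When they are finite, the infima are attained, because distribution functions are right-continuous.

The default schedulers in [8] are memoryless. This makes no difference for processes that use one action. With two actions, a context can supply the scheduler with memory, and no speed-up compensates for that.

**Example 4.3.** Use memoryless schedulers, let $L=\{a,b\}$, and let all means be $1$. Transitions have probability $1$ unless stated otherwise. The process $V$ has one state $v$, with a loop for each action. The process $U$ adds a start state $u_0$ and a state $u_1$, with transitions
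$$u_0\xrightarrow{a}u_1,\qquad u_0\xrightarrow{b}v,\qquad u_1\xrightarrow{a}v,\qquad u_1\xrightarrow{b}v,$$
the last of which has probability $1/2$.

A memoryless scheduler for $V$ starts with $ab$ with probability at most $1/4$. Given a word, $U$ can follow it in $u_0$ and $u_1$, and copy the scheduler for $V$ in $v$. Hence $U$ is faster than $V$.

Let $W$ move on either action to a second state, which loops on both actions. Then $V\|_fW$ can perform $ab$ with probability $1$, while $U\|_fW$ does so with probability at most $1/2$, whatever the deadline.

## 5 Unavoidable Anomalies

All processes in this section use a single action $a$. We write $\langle m_1,m_2\rangle$ for the process that passes through three states with means $m_1,m_2,1$ and loops in the last one.

### 5.1 Exchanging Two Steps

If $m\le m'$, then $\langle m,m'\rangle\preceq\langle m',m\rangle$, since the first step is faster and all later completion times have the same distribution [8, Example 4.7]. Placing this pair in two different contexts bounds $f(m,m')$ from both sides.

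**Lemma 5.1.** Suppose that $\alpha_1(f)\le c<\infty$ and $1\le m\le m'\le R$. Then
$$f(m',m')\le c\,f(m,m')\qquad\text{and}\qquad f(m,m')^2\le c^2f(m,m)f(m',m').$$

*Proof.* For $\mu=\mathsf E(x)*\mathsf E(y)$ we have
$$\lim_{t\to\infty}\frac{\log\mu((t,\infty))}{t}=-\frac1{\max\{x,y\}},\qquad\lim_{t\to0}\frac{\mu([0,t])}{t^2}=\frac1{2xy}.$$
Hence, if $\mu([0,ct])\ge(\mathsf E(x')*\mathsf E(y'))([0,t])$ for all $t$, then
$$\max\{x,y\}\le c\max\{x',y'\}\qquad\text{and}\qquad xy\le c^2x'y'. \tag{5}$$

Take $U=\langle m,m'\rangle$, $V=\langle m',m\rangle$ and the word $aa$. In the context $W=\langle m,m'\rangle$, the first two means of $U\|_fW$ are $f(m,m)$ and $f(m',m')$, while those of $V\|_fW$ both equal $f(m,m')$. The first part of (5) gives the first claim. In the context $W=\langle m',m\rangle$, the two pairs of means change places, and the second part of (5) gives the second claim. ∎

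**Theorem 5.2.** Every rate composition function satisfies
$$\alpha_1(f)\ge\big(f(R,R)/f(1,1)\big)^{1/4}.$$
In particular, $\alpha_1(f)\ge R^{1/4}$ if $f$ is idempotent.

*Proof.* If $c=\alpha_1(f)$ is finite, Lemma 5.1 gives $f(R,R)^2\le c^2f(1,R)^2\le c^4f(1,1)f(R,R)$. ∎

### 5.2 Spreading One Step over Many

Probabilistic branching allows one slow step to be spread over a random number of quicker steps. This is the source of our other two lower bounds.

For $d\in[1,R]$, let $G_d$ be the following two-state process. Its start state has mean $d$ and loops with probability $1-d/R$. With probability $d/R$ it moves to a state of mean $1$, which loops forever. Let $G'_d$ be $G_d$ preceded by one additional state of mean $1$.

**Lemma 5.3.** Both $G_d$ and $G'_d$ are faster than $\langle R,1\rangle$.

*Proof.* The number $N$ of steps spent in the start state of $G_d$ is geometric with parameter $d/R$. By (2), the total duration of these steps has distribution $\mathsf E(R)$.

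The first $n$ steps of $G_d$ consist of some of these $N$ steps and at most $n-1$ other steps, each of mean $1$. Adding the missing steps of both kinds can only increase the duration, so
$$\lambda_{G_d}^{a^n}\trianglelefteq\mathsf E(R)*\mathsf E(1)^{*(n-1)}=\lambda^{a^n}_{\langle R,1\rangle}.$$
The same argument applies to $G'_d$ when $n\ge2$. For $n=1$, use $\mathsf E(1)\trianglelefteq\mathsf E(R)$. ∎

Associativity and idempotence provide a context state that cannot distinguish mean $1$ from mean $R$. Such a state hides the gain from shortening the slow step, while the steps over which it was spread remain visible.

**Theorem 5.4.** If $f$ is associative and idempotent, then $\alpha_1(f)\ge\sqrt{R/(4k)}$.

*Proof.* Put $c=\alpha_1(f)$ and $d=f(1,R)$. We may assume $c\le R$. Associativity and idempotence give $f(1,d)=f(R,d)=d$, and Lemma 5.1 gives $R\le cd$. If $d\le ck$, then $R\le c^2k$ and we are done. Assume therefore that $d>ck$, so that
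$$q:=\big(1+d/(ck)\big)^{-1}\le\tfrac12.$$

Take $U=G'_d$, $V=\langle R,1\rangle$ and $W=\langle d,1\rangle$. The successive means of $V\|_fW$ are $d,1,1,\dots$. The process $U\|_fW$ starts with $1+N$ steps of mean $d$, where $N$ is geometric with parameter $d/R$.

By Lemma 5.3, we have $U\|_fW\preceq_cV\|_fW$. Apply (4) with $\omega=a^{k+1}$ and $\theta=1/k$. Using $(1+1/k)^k\le3$ and (2), we obtain
$$\frac1{3(1+d/k)}\le q\,\mathbb E\big[q^{\min\{N,k\}}\big]\le q\big(\mathbb E[q^N]+q^k\big)\le q\Big(\frac{ck}R+2^{-k}\Big).$$
Since $(1+d/k)q\le c$ and $c\,2^{-k}\le1/12$, it follows that $1/3\le c^2k/R+1/12$. Thus $c^2\ge R/(4k)$. ∎

When both components are replaced, two slow steps that used to overlap can be spread over different numbers of steps. This argument does not need associativity.

**Theorem 5.5.** If $f$ is idempotent, then $\alpha_2(f)\ge(R/(72k))^{1/3}$.

*Proof.* Assume that $c=\alpha_2(f)$ is finite, and put $d=c^2k$. If $d>R$, then $c^3\ge c^2>R/k$ and we are done. So let $d\le R$, which implies $k\le R$. We have $f(d,d)=d\ge ck$, and Lemma 5.1 gives $f(1,d)\ge d/c=ck$.

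Take $U=G_d$ and $V=\langle R,1\rangle$. By Lemma 5.3, $U\|_fU\preceq_cV\|_fV$. We again apply (4) with $\omega=a^{k+1}$ and $\theta=1/k$. The means of $V\|_fV$ are $R,1,1,\dots$, so the right side of the inequality in (4) is
$$(1+R/k)^{-1}(1+1/k)^{-k}\ge\frac k{6R}.$$

To bound the left side, let $J$ be the larger of the numbers of steps that the two copies of $U$ spend in their start states. These numbers are independent and geometric with parameter $p=d/R$, so $\mathbb P(J=j)\le(2j-1)p^2$.

Along any state path of $U\|_fU$, the first step has mean $d$ and contributes the factor $1/(1+c)$ to the transform at $1/(ck)$. Each of the steps $2,\dots,J$ has mean at least $ck$ and contributes a factor of at most $1/2$. Hence the left side is at most
$$\frac1c\,\mathbb E\big[2^{-\min\{J-1,k\}}\big]\le\frac1c\Big(p^2\sum_{j\ge1}\frac{2j-1}{2^{j-1}}+2^{-k}\Big)=\frac{6p^2+2^{-k}}c\le\frac{6c^3k^2}{R^2}+\frac k{12R}.$$
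Comparing the two sides gives $c^3\ge R/(72k)$. ∎

## 6 Limiting Parallel Timing Anomalies

We now turn to upper bounds. We first derive a criterion that involves only the composition function, and then apply it to the standard functions and to two new ones.

### 6.1 A Criterion on the Composition Function

For $x,y>0$ and $z\ge1$, define the distribution
$$H(x,y,z)=\mathsf E(x)*\Big(\tfrac1z\,\delta_0+\big(1-\tfrac1z\big)\mathsf E(y)\Big).$$
Its Laplace transform is
$$\frac{1+\theta y/z}{(1+\theta x)(1+\theta y)}. \tag{6}$$

**Lemma 6.1.** For all $x,y>0$ and $z\ge1$,
$$\mathsf E\big(\min\{xz,\max\{x,y\}\}\big)\trianglelefteq H(x,y,z)\trianglelefteq\mathsf E\big(\max\{xz,y\}\big).$$

*Proof.* The second convolution factor of $H$ has tail $(1-1/z)e^{-t/y}$. Hence $H$ is monotone in $y$ and $z$ with respect to $\trianglelefteq$. Moreover, (6) shows that $H(x,b,b/x)=\mathsf E(b)$ whenever $b\ge x$.

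For the upper bound, put $b=\max\{xz,y\}$ and increase $(y,z)$ to $(b,b/x)$. If $y\le x$, the lower bound reads $\mathsf E(x)\trianglelefteq H(x,y,z)$, which holds by the definition of $H$. Otherwise put $b=\min\{xz,y\}\ge x$ and decrease $(y,z)$ to $(b,b/x)$. ∎

For $1<h<R$, let $\ell_h$ be the affine function with $\ell_h(1)=1$ and $\ell_h(R)=h$. Its slope and its constant term are both positive. On $[1,R]$ it has two properties that we use repeatedly.

- **(A)** The function $\ell_h(m)$ increases from $1$ to $h$, and $m/\ell_h(m)$ increases from $1$ to $R/h$.
- **(B)** We have $\ell_h(m)\,\ell_{R/h}(m)\le m$, because the left side is convex and equality holds at both endpoints.

The next lemma is the main step of the upper bounds.

**Lemma 6.2.** Let $1<h<R$, and let $y:[1,R]\to(0,\infty)$ and $z:[1,R]\to[1,\infty)$ be arbitrary functions. Put
$$K(m,w)=H\big(\ell_h(m),y(w),z(w)\big).$$
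Then, for all $R$-processes, $U\preceq V$ implies $U\|_KW\preceq V\|_KW$.

*Proof.* Write $\ell_h(m)=\beta+\kappa m$ with $\beta,\kappa>0$. Let $(X_t)_{t\ge0}$ be the compound Poisson process with intensity $\kappa/\beta$ and jump distribution $\mathsf E(\beta)$. Then
$$\mathbb E\big[e^{-\theta X_t}\big]=e^{-t\psi(\theta)},\qquad\text{where }\psi(\theta)=\frac{\kappa\theta}{1+\theta\beta}.$$

For a measure $\mu$, define $\Phi\mu=\int\mathbb P(X_t\in\cdot\,)\,\mu(\mathrm dt)$. The map $\Phi$ commutes with non-negative weighted sums. The transform of $\Phi\mu$ is $\widehat\mu(\psi(\theta))$, so $\Phi(\mu*\nu)=\Phi\mu*\Phi\nu$. For each $r$, the probability $\mathbb P(X_t\le r)$ is continuous and non-increasing in $t$. By (1), $\Phi$ therefore preserves $\trianglelefteq$.

The transform of $\Phi\mathsf E(m)$ is
$$\frac1{1+m\psi(\theta)}=\frac{1+\theta\beta}{1+\theta\ell_h(m)}.$$
Together with (6), this gives the factorisation
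$$K(m,w)=\Phi\mathsf E(m)*H\big(\beta,y(w),z(w)\big).$$

Let $\widetilde W$ be $W$ with each residence time $\mathsf E(w)$ replaced by $H(\beta,y(w),z(w))$. A state path of $U\|_KW$ is a pair of state paths, and its weight is the product of their weights. The sum (3) therefore factorises, and the same holds for $V$. For every word $\omega$ we get
$$\lambda^\omega_{U\|_KW}=\Phi\lambda^\omega_U*\lambda^\omega_{\widetilde W}\ \trianglelefteq\ \Phi\lambda^\omega_V*\lambda^\omega_{\widetilde W}=\lambda^\omega_{V\|_KW}.\qquad∎$$

**Proposition 6.3.** Let $f$ be a rate composition function, let $c\ge1$, and let $A=\ell_h$ and $B=\ell_{h'}$ with $1<h,h'<R$.

1. If there are functions $y>0$ and $z\ge1$ such that, for all $m,w\in[1,R]$,
$$\max\{A(m)z(w),\,y(w)\}\le f(m,w)\le c\min\big\{A(m)z(w),\,\max\{A(m),y(w)\}\big\},$$
then $\alpha_1(f)\le c$.
2. If, for all $m,w\in[1,R]$,
$$A(m)B(w)\le f(m,w)\le c\max\{A(m),B(w)\},$$
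then $\alpha_2(f)\le c$.

*Proof.* For part 1, let $K$ be as in Lemma 6.2. By Lemma 6.1,
$$\mathsf E(f(m,w)/c)\trianglelefteq K(m,w)\trianglelefteq\mathsf E(f(m,w)). \tag{7}$$
Suppose that $U\preceq V$. Using (7) in every factor of (3) gives the first and last comparisons in
$$U\|_{f/c}W\ \preceq\ U\|_KW\ \preceq\ V\|_KW\ \preceq\ V\|_fW,$$
and Lemma 6.2 gives the middle one. Hence $U\|_fW\preceq_cV\|_fW$.

For part 2, take $y=z=B$. Lemma 6.1 again gives (7). The transform of $K(m,w)$ is now
$$\frac{1+\theta}{(1+\theta A(m))(1+\theta B(w))},$$
so we also have $K(m,w)=H(B(w),A(m),A(m))$. Thus Lemma 6.2 applies to either component. If $U\preceq V$ and $W\preceq W'$, then
$$U\|_{f/c}W\preceq U\|_KW\preceq V\|_KW\preceq V\|_KW'\preceq V\|_fW'.\qquad∎$$

### 6.2 Minimum, Maximum and Product Composition

**Theorem 6.4.** For $i\in\{1,2\}$, we have $\alpha_i(f_{\min})=\sqrt R$ and $\alpha_i(f_{\max})=\alpha_i(f_{\rm prod})=R$.

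*Proof.* The lower bounds follow from Lemma 5.1 with $m=1$ and $m'=R$. Use its second inequality for $f_{\min}$ and its first inequality for the other two functions.

For the upper bound on $f_{\min}$, take $A=B=\ell_{\sqrt R}$ and put $x=\max\{m,w\}$. By (A) and (B),
$$A(m)A(w)\le A(x)^2\le x\le\sqrt R\,A(x),$$
so Proposition 6.3(2) applies with $c=\sqrt R$.

For $f_{\rm prod}$, the comparison (7) holds with $c=R$ and $K(m,w)=\mathsf E(m)$. For $f_{\max}$, it holds with $c=R$ and $K(m,w)=\mathsf E(1)$. Write $|\mu|$ for the total mass of $\mu$. For a word $\omega$ of length $n$, the measure $\lambda^\omega_{U\|_KW}$ equals, respectively,
$$|\lambda_W^\omega|\cdot\lambda^\omega_U\qquad\text{and}\qquad|\lambda^\omega_U|\,|\lambda^\omega_W|\cdot\mathsf E(1)^{*n}.$$
Since $\mu\trianglelefteq\nu$ implies $|\mu|\ge|\nu|$, both choices of $K$ preserve $\preceq$ in both components. The last chain in the proof of Proposition 6.3 now gives $\alpha_2\le R$. ∎

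Minimum composition is associative and idempotent. By Theorem 5.4, it is optimal among such functions up to a factor of $2\sqrt k$.

### 6.3 Optimal Composition Functions

Without associativity one can do much better. The proof of Theorem 5.2 shows that an idempotent function with anomaly factor $R^{1/4}$ must satisfy $f(1,R)=R^{3/4}$. We now extend this value to all pairs of means, which gives our main result.

**Theorem 6.5.** Let $c=R^{1/4}$, and put
$$A(m)=\frac{m+\sqrt R}{1+\sqrt R},\qquad y(m)=\min\{m,\,cA(m)\}.$$
The rate composition function
$$f_1(m,w)=\max\big\{\min\{m,w\},\ A(m)A(w),\ y(m),\ y(w)\big\}$$
is continuous, non-decreasing in both arguments and idempotent, and $\alpha_1(f_1)=R^{1/4}$. Consequently, the least anomaly factor of an idempotent rate composition function is exactly $R^{1/4}$.

*Proof.* We have $A=\ell_{c^2}$. By (A) and (B), both $A(m)$ and $m/A(m)$ are increasing with values in $[1,c^2]$, and $A(m)^2\le m$. In particular,
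$$m/c\le y(m)\le m.$$
It follows that $f_1$ is idempotent. Commutativity, continuity and monotonicity are immediate.

By Theorem 5.2, it remains to prove $\alpha_1(f_1)\le c$. We apply Proposition 6.3(1) with
$$z(w)=\max\Big\{A(w),\frac{w}{cA(w)}\Big\}\ge1.$$
The inequality $y(w)\le f_1(m,w)$ holds by definition. Three inequalities remain.

**(i) $A(m)z(w)\le f_1(m,w)$.** Since $A(m)A(w)\le f_1(m,w)$, it suffices to bound $A(m)w/(cA(w))$. If $m\le w$, this is at most $w/c\le y(w)$. If $m\ge w$, then $w/A(w)\le m/A(m)$, so it is at most $m/c\le y(m)$.

**(ii) $f_1(m,w)\le cA(m)z(w)$.** The terms $A(m)A(w)$, $y(m)$ and $y(w)$ are each at most $cA(m)A(w)\le cA(m)z(w)$. For the remaining term,
$$\min\{m,w\}\le A(m)\frac w{A(w)}\le cA(m)z(w).$$
The first inequality follows from $m/A(m)\le w/A(w)$ when $m\le w$, and from $A(m)\ge A(w)$ otherwise.

**(iii) $f_1(m,w)\le c\max\{A(m),y(w)\}$.** We have $\min\{m,w\}\le w\le cy(w)$, as well as $y(m)\le cA(m)$ and $y(w)\le cy(w)$. It remains to bound $A(m)A(w)$. If $A(w)\le c$, this is at most $cA(m)$. Otherwise $w\ge A(w)^2>cA(w)$, so $y(w)=cA(w)$ and
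$$A(m)A(w)\le c^2A(w)=cy(w).\qquad∎$$

**Example 6.6.** Let $R=16$. Compensating for the replacement of a component by a faster one can require a $16$-fold speed-up under maximum or product composition, and a $4$-fold speed-up under minimum composition. Under $f_1$, doubling the speed always suffices, and no idempotent function guarantees less. Here $f_1(1,16)=8$ and $f_1(1,8)=24/5$, so $f_1$ is not associative.

When both components are replaced, we use a different affine function for each of them.

**Theorem 6.7.** Let $c=R^{1/3}$, $A=\ell_c$ and $B=\ell_{c^2}$. The rate composition function
$$f_2(m,w)=\max\big\{\min\{m,w\},\ A(m)B(w),\ A(w)B(m)\big\}$$
is idempotent and satisfies $\alpha_2(f_2)\le2R^{1/3}$.

*Proof.* Idempotence follows from (B), and $A(m)B(w)\le f_2(m,w)$ holds by definition. By Proposition 6.3(2), it suffices to bound each of the three terms by $2c\max\{A(m),B(w)\}$.

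By (A), we have $\min\{m,w\}\le w\le cB(w)$ and $A(m)B(w)\le cB(w)$. For the third term, the inequalities $B\le cA$ and $A\le1+B/c$ hold on $[1,R]$, because they compare affine functions and hold at both endpoints. Together with $B\le c^2$, they give
$$A(w)B(m)\le B(m)+\frac{B(w)B(m)}c\le cA(m)+cB(w).\qquad∎$$

By Theorem 5.5, the exponent $1/3$ is optimal among idempotent functions.

## 7 Conclusion

We have measured the parallel timing anomalies of [8] for exponential residence times with rate ratio $R$ and schedulers that remember actions and states. No idempotent rate composition function removes them. The least slowdown factor that such a function can guarantee is exactly $R^{1/4}$. The optimal exponent rises to $1/3$ when both components are replaced, and to $1/2$ when the function must be associative.

In the last two cases, our bounds differ by factors of order $(\log R)^{1/3}$ and $(\log R)^{1/2}$, and we do not know whether these factors are necessary. Moreover, like the faster-than relation itself, the anomaly factor takes every deadline into account, including those that are almost never or almost always met. Finding the best composition function at a fixed level of confidence remains open.
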